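\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\sR}{\mathsf R}
\newcommand{\sI}{\mathsf I}
\newcommand{\sF}{\mathsf F}
\DeclareMathOperator{\Fav}{Fav}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Exact Constants for Convex Set Detection and Estimation under a Uniform Random Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A convex set $G\subseteq[0,1]^d$, $d\geq2$, is observed through noisy values of its indicator function at $n$ independent uniform points. The law of the noise is known. We determine, with exact asymptotic constants, how \textit{a priori} knowledge about $G$ affects its estimation and its detection. For subgaussian noise, the minimax risk in Nikodym distance, over the convex sets that contain a given polytope and have at least a given volume, is $(\kappa\,\Omega^*+o(1))n^{-2/(d+1)}$, where $\Omega^*$ is the largest affine surface area in the class. One estimator attains this risk on all such classes. In the plane, a lower bound on the area alone reduces the constant only if it exceeds $5/6$. For Gaussian noise of variance $\sigma^2$, if $G$ is known to meet a given compact subset $A$ of the open cube, the smallest detectable volume is $\big(2\sigma^2L+(\Gamma+o(1))L^{(d-1)/(d+1)}+O(\sqrt L)\big)/n$, where $e^L$ is $n^d$ times the measure of the hyperplanes passing within $1/n$ of $A$. The constants $\kappa$ and $\Gamma$ are given by variational formulas, not in closed form.
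\end{abstract}

\section{Introduction}

Let $d\geq2$, and suppose that we observe
\begin{equation}\label{Model}
Y_i=\mathds 1(X_i\in G)+\xi_i,\quad i=1,\ldots,n,
\end{equation}
where $G$ is an unknown convex subset of the frame $[0,1]^d$. The design points $X_i$ are independent and uniform in the frame. The noise terms $\xi_i$ are i.i.d.\ with a known law, and independent of the design. One wants to decide whether $G$ is empty and, if it is not, to recover it.

For $d=1$, Brunel \cite{Brunel2014} showed that both tasks depend on what is known beforehand. The smallest detectable length and the minimax risk are of order $(\ln n)/n$ in general. Both drop to $1/n$ if $G$ is known to contain the origin, and the risk also drops if $G$ is known to be long (the faster estimation rates are proved there for a regular design). His main open question was what becomes of this phenomenon in higher dimension. He proposed to explain the difficulty of a class of sets by two separate obstacles, detectability and complexity. We study three kinds of knowledge.

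\begin{condition}\label{A1}
$G$ contains a given polytope $P$, for instance a point or a piece of a hyperplane.
\end{condition}
\begin{condition}\label{A2}
The volume $|G|$ is at least a given number $\mu<1$.
\end{condition}
\begin{condition}\label{A3}
$G$ meets a given compact set $A$.
\end{condition}

For general convex sets, orders of magnitude do not show the effect of such knowledge. As we shall see, knowing a point of $G$ or a lower bound on its volume leaves the risk of order $n^{-2/(d+1)}$. Knowing a point of $G$ in the open cube leaves the separation rate of order $(\ln n)/n$. The effect lies in the constants.

The rate $n^{-2/(d+1)}$ goes back to Korostelev and Tsybakov \cite{KT} and to Mammen and Tsybakov \cite{MT}. For Model \eqref{Model}, see \cite{Brunel2013}, and see \cite{Han} for the rate optimality of least squares. These works bound the minimax risk up to constant factors. Exact constants are known in other problems, such as Pinsker's theorem for Sobolev classes \cite{Pinsker} and the estimation of a monotone support boundary in Hausdorff distance \cite{KST}. For convex sets, the closest result is that of Sch\"utt \cite{Schutt}: the volume missed by the convex hull of uniform points in a convex body is asymptotically proportional to its affine surface area. It concerns one estimator, one fixed set and no noise.

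Sharp first-order detection thresholds for intervals, geometric objects and clusters are given in \cite{ADH,ACD,CW}. For general sets of Gaussian mean shifts, the detection radius is studied up to constant factors in \cite{APV,Blocks}. Our detection theorem goes to the second order, because that is where the complexity of convex sets appears.

Several ideas in the proofs are borrowed. The constants are defined by a cell problem, as in homogenization theory \cite{Muller}. Covering a convex surface by nearly quadratic pieces is the method of \cite{Schutt} and of Ludwig and Reitzner's characterization of affine surface area \cite{LR}. We also use estimation on a net \cite{MT,Brunel2013}, the entropy bound on information \cite{YB}, and truncated likelihood ratios \cite{IS}.

\subsection{Notation}

Throughout, $\alpha=2/(d+1)$ and $\beta=1-\alpha=(d-1)/(d+1)$. The letter $C$ denotes positive constants that may change from line to line, and $\Phi$ is the standard normal distribution function. The noise is always subgaussian: $\E[e^{u\xi_1}]\leq e^{\sigma^2u^2/2}$ for all $u\in\R$, with $\sigma>0$. Gaussian noise means the law $N(0,\sigma^2)$.

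Let $\cC$ be the class of nonempty compact convex subsets of the frame. For a polytope $P\subseteq[0,1]^d$, possibly empty or of lower dimension, and $0\leq\mu<1$, let
$$\cC(P,\mu)=\{G\in\cC:P\subseteq G,\ |G|\geq\mu\}.$$
A convex body is a compact convex set with nonempty interior. We use the Hausdorff distance $d_H$ and the Nikodym distance $|G\triangle G'|$. The risk of an estimator $\hat G_n$, which is a random Borel set, and the minimax risk on a class $\cG$ are
$$\mathcal R_n(\hat G_n;\cG)=\sup_{G\in\cG}\E_G|\hat G_n\triangle G|,\qquad \mathcal R_n(\cG)=\inf_{\hat G_n}\mathcal R_n(\hat G_n;\cG).$$
For detection under Assumption \ref{A3}, the smallest total error of a test $\tau$ is
$$\gamma_n(A,h)=\inf_\tau\Big(\PP_\emptyset[\tau=1]+\sup_{G\in\cC,\ G\cap A\neq\emptyset,\ |G|\geq h}\PP_G[\tau=0]\Big).$$
Estimators and tests may be randomized. This does not affect our results, since one design point can be set aside as a source of randomness.

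The affine surface area $\Omega(K)$ of a convex body is the integral over $\partial K$ of the generalized Gauss curvature raised to the power $1/(d+1)$. We set $\Omega(K)=0$ if $|K|=0$. We use the following facts \cite[Section 10.5]{Schneider}. The function $\Omega$ is upper semicontinuous for $d_H$, and
\begin{equation}\label{isop}
\Omega(K)=\int_{\mathbb S^{d-1}}r_K(u)^{d/(d+1)}\,du\leq a_d|K|^\beta .
\end{equation}
Here $r_K(u)$ is the determinant on $u^\perp$ of the Hessian of the support function $h_K$, and $a_d$ is the affine surface area of a ball of volume one. By Blaschke's selection theorem, $\cC$ is compact for both distances, and they define the same neighbourhoods of a convex body. With \eqref{isop}, it follows that $\Omega$ is also upper semicontinuous on $\cC$ for the Nikodym distance.

Our constants are defined in the \emph{Poisson model}, in which the design is a Poisson process of intensity $t$ on $\R^d$. A \emph{family} is a nonempty collection $\cG$ of Borel sets that coincide outside a bounded set. Let
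$$\sR_t(\cG)=t\,\inf_{\hat G}\sup_{G\in\cG}\E_G|\hat G\triangle G| .$$
Let $\sI_t(\cG)$ be the supremum, over finitely supported priors on $\cG$, of the mutual information between $G$ and the observations. We use $\sI$ for Gaussian noise only, and $\sF$ stands for either $\sR$ or $\sI$.

Put $q(u)=|u|^2/2$ on $\R^{d-1}$ and $Q=(-1/2,1/2)^{d-1}$. Let $\cD$ be the family of epigraphs of the convex functions on $\R^{d-1}$ that equal $q$ outside $Q$. Define
\begin{equation}\label{cell}
\kappa_\sF=\sup_{t>0}\,t^{-\beta}\,\sF_t(\cD).
\end{equation}
The numbers $\kappa_\sR$ and $\kappa_\sI$ depend only on $d$ and the law of the noise. They are positive and finite, by Lemma \ref{LemF} below.

\subsection{Contributions of the paper}

All our results are for the uniform random design, in fixed dimension $d\geq 2$.
\begin{enumerate}
\item For Gaussian noise, we find the detection threshold under Assumption \ref{A3}, when $A$ lies in the open cube or is the whole frame. For $d\leq3$ we obtain the limit of the error in the critical window. For $d\geq4$ we obtain the exact second-order term of the threshold.
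\item For subgaussian noise, we prove that $n^\alpha\mathcal R_n(\cC(P,\mu))$ converges to $\kappa_\sR$ times the largest affine surface area in the class. One estimator attains all these limits, and it is locally asymptotically minimax at every convex body.
\item In the plane, we compute least favourable sets, and the exact gain from knowing a corner, a side or a lower bound on the area.
\end{enumerate}

\subsection{Organization of the paper}

Section 2 is about detection and Section 3 about estimation. Both rest on Theorem \ref{ThmLocal}. Section 4 summarizes the results and their limits, and Section 5 contains the proofs.

\section{Detection of a set}

The relevant size of $A$ is the measure of the hyperplanes that pass close to it:
$$\Fav_A(h)=\int_{\mathbb S^{d-1}}\big|\{s\in\R:\dist(s,\langle u,A\rangle)\leq h\}\big|\,du .$$
In the plane this is, up to normalization, the Favard length of the $h$-neighbourhood of $A$. Let
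$$L_n=\ln\big(n^d\Fav_A(1/n)\big).$$
Up to bounded terms, $L_n$ lies between $(d-1)\ln n$ and $d\ln n$.

A set of volume $h$ gives an expected log-likelihood ratio $nh/(2\sigma^2)$ against the empty set. This must pay for two searches. The position and proportions of the set cost $L_n$, most of which is due to very flat sets. Its precise boundary costs a multiple of $(nh)^\beta$, and this cost is largest for nearly ellipsoidal sets. Our test averages the likelihood ratio over both.

\begin{theorem}\label{ThmDet}
Let the noise be Gaussian. Let $A$ be a nonempty compact subset of $(0,1)^d$, or $A=[0,1]^d$. Set $\Gamma=(2\sigma^2)^{1+\beta}a_d\kappa_\sI$. For fixed $c,x\in\R$, define $h_n$ by
$$nh_n=2\sigma^2L_n+cL_n^\beta+x\sqrt{(2\sigma^2+8\sigma^4)L_n}.$$
\begin{enumerate}
\item If $c>\Gamma$, then $\limsup_n\gamma_n(A,h_n)\leq\Phi(-x)$.
\item If $c<\Gamma$, then $\liminf_n\gamma_n(A,h_n)\geq\Phi(-x)$.
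\end{enumerate}
\end{theorem}

The error $\gamma_n(A,h)$ is nonincreasing in $h$. Comparing $\beta$ with $1/2$ therefore gives three regimes.

\begin{corollary}
Let the assumptions of Theorem \ref{ThmDet} hold. If $d=2$ and $c=0$, or if $d=3$ and $c=\Gamma$, then $\gamma_n(A,h_n)\to\Phi(-x)$. If $d\geq4$, then $\gamma_n(A,h_n)$ tends to $0$ for $c>\Gamma$ and to $1$ for $c<\Gamma$.
\end{corollary}

\begin{remark}
If $A$ is a point, then $L_n=(d-1)\ln n+O(1)$. If $A$ contains a nonconstant continuous curve, however short, then $L_n=d\ln n+O(1)$, as when nothing is known. Intermediate values come from fractal sets. If $A$ is Ahlfors regular of dimension $s$, the projection estimates of \cite{Mattila} give $L_n\sim(d-1+\min(s,1))\ln n$.
\end{remark}

\section{Estimation of a set}

\subsection{The neighbourhood of a convex body}

The next theorem says that affine surface area measures the statistical complexity of the convex sets close to a given body. No smoothness is assumed.

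\begin{theorem}\label{ThmLocal}
Let $\sF=\sR$, or let the noise be Gaussian and $\sF=\sI$. Let $K\subset\R^d$ be a convex body, and let $\mathcal N(K,\varepsilon)$ be the family of compact convex sets $G$ with $d_H(G,K)\leq\varepsilon$.
\begin{enumerate}
\item For every $\eta>0$ there is $\varepsilon>0$ such that
$$\sF_t(\mathcal N(K,\varepsilon))\leq(\kappa_\sF\,\Omega(K)+\eta)\,t^\beta,\quad\forall t>0.$$
\item For every polytope $P\subseteq K$ and every $\varepsilon>0$,
$$\liminf_{t\to\infty}t^{-\beta}\,\sF_t\big(\{G\in\mathcal N(K,\varepsilon):P\subseteq G\subseteq K\}\big)\geq\kappa_\sF\,\Omega(K).$$
\end{enumerate}
\end{theorem}

Convexity links distant parts of the boundary, so the problem does not split at once into local ones. To separate them we intersect $G$ with a known convex set, which fixes its boundary along the edges of a cell. Observations of the intersection can be simulated from those of $G$. This reduces each cell to the family $\cD$, with an arbitrarily small loss in the constant.

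\subsection{Recovering any set}

Our estimator uses a vanishing fraction of the sample to find a small neighbourhood that contains $G$. It then applies to the remaining data a nearly minimax estimator for that neighbourhood.

\begin{theorem}\label{ThmEst}
Let the noise be subgaussian, with a known law. There are estimators $\hat G_n$ and numbers $\varepsilon_n\to0$ with the following properties.
\begin{enumerate}
\item For all $n$ and all $G\in\cC$,
$$n^\alpha\,\E_G|\hat G_n\triangle G|\leq\kappa_\sR\sup\{\Omega(K):K\in\cC,\ |K\triangle G|\leq\varepsilon_n\}+\varepsilon_n .$$
\item For every convex body $K\in\cC$ and every $\varepsilon>0$,
$$\liminf_n n^\alpha\,\mathcal R_n\big(\{G\in\cC:|G\triangle K|\leq\varepsilon\}\big)\geq\kappa_\sR\,\Omega(K).$$
\item For every polytope $P\subseteq[0,1]^d$ and every $\mu\in[0,1)$,
$$\lim_n n^\alpha\mathcal R_n(\cC(P,\mu))=\lim_n n^\alpha\mathcal R_n(\hat G_n;\cC(P,\mu))=\kappa_\sR\,\Omega^*(P,\mu),$$
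where $\Omega^*(P,\mu)=\max\{\Omega(K):K\in\cC(P,\mu)\}$.
\end{enumerate}
\end{theorem}

Since $\Omega$ is upper semicontinuous, parts 1 and 2 show that the local asymptotic minimax risk at $K$ is $\kappa_\sR\Omega(K)n^{-\alpha}$, and that $\hat G_n$ attains it. The estimator does not depend on $P$ or $\mu$. Thus Assumptions \ref{A1} and \ref{A2} lower the constant only by excluding the hardest sets.

\subsection{The planar case}

Let $K_0\subset[0,1]^2$ be bounded by the four parabolic arcs that are tangent to adjacent sides of the square at their midpoints. Its area is $5/6$. This set is the limit shape of convex lattice polygons in a square, found by B\'ar\'any, Vershik and Sinai, and it is known to maximize $\Omega$ in the square; see \cite{Barany}. By Theorem \ref{ThmEst}, it is least favourable for estimation, whatever the law of the noise.

\begin{theorem}\label{ThmPlane}
Let $d=2$.
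\begin{enumerate}
\item If $\mu\leq5/6$, then $\Omega^*(\emptyset,\mu)=\Omega(K_0)=4$.
\item If $5/6<\mu<1$, there is $\tau>0$ such that
$$\mu=\frac12+\frac{\cosh\tau\,(\sinh\tau\cosh\tau-\tau)}{2\sinh^3\tau},$$
and then $\Omega^*(\emptyset,\mu)=4\tau(\cosh\tau)^{1/3}/\sinh\tau<4$. The maximum is attained by a set bounded by four hyperbolic arcs.
\item If $P$ is a corner of the square, then $\Omega^*(P,0)=(4\varphi^5)^{1/3}$, where $\varphi=(1+\sqrt5)/2$. If $P$ is a side, then $\Omega^*(P,0)=2^{4/3}$.
\end{enumerate}
\end{theorem}

\section{Conclusion and discussion}

Table \ref{Table1} lists the leading constants in the plane.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Knowledge about $G$ & Risk, in units of $\kappa_\sR n^{-2/3}$ & Threshold, in units of $\sigma^2(\ln n)/n$\\
\hline
None & $4$ & $4$\\
Contains the centre & $4$ & $2$\\
Contains a given corner & $\approx3.54$ & $\cdot$\\
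Contains a given side & $\approx2.52$ & $\cdot$\\
$|G|\geq\mu$, with $\mu\leq5/6$ & $4$ & $\cdot$\\
\hline
\end{tabular}
\caption{Minimax risk and smallest detectable area, for $d=2$ and Gaussian noise.}
\label{Table1}
\end{table}

The two obstacles of \cite{Brunel2014} now have precise measures. Detectability is measured by the hyperplanes near the known location, and complexity by affine surface area. In detection, the two costs add. In estimation of general convex sets, only the second appears in the leading term. Knowing a point of $G$ removes one unit of $\ln n$ from $L_n$. When $d=1$ that is the only unit, which explains why the rate itself changes in \cite{Brunel2014}.

We have not evaluated $\kappa_\sR$ or $\kappa_\sI$, although ratios of risks between classes do not depend on them. Our estimator need not be convex, and we make no claim about the cost of computing it. The proofs use the affine invariance of the Poisson process, so they do not apply to a regular design. We have not treated detection when $A$ lies on the boundary of the frame, where the frame restricts the possible shapes.

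\section{Proofs}

\subsection{Preliminaries}

We pass between Model \eqref{Model} and the Poisson model as follows. A sample of size $n$ contains a Poisson sample of intensity $n-n^{2/3}$ in the frame, and a Poisson sample of intensity $n+n^{2/3}$ contains a sample of size $n$. Both statements fail with probability $o(1/n)$. Observations outside the frame are pure noise and can be simulated.

For a Borel set $Z$, write $\cG|Z=\{G\cap Z:G\in\cG\}$ for the family of traces.

\begin{lemma}\label{LemF}
\begin{enumerate}
\item[(i)] $\sF_t(\cG)$ is nondecreasing in $\cG$. If a homeomorphism $T$ of $\R^d$ multiplies volumes by $\theta$, then $\sF_t(T\cG)=\sF_{\theta t}(\cG)$.
\item[(ii)] If the members of $\cG$ coincide outside $Z_1\cup\dots\cup Z_k$, then $\sF_t(\cG)\leq\sum_j\sF_t(\cG|Z_j)$. Equality holds if the $Z_j$ are disjoint and every combination of traces is realized by a member of $\cG$.
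\item[(iii)] If $\cG$ has a Nikodym $\delta$-net with $N$ elements, then $\sF_t(\cG)\leq C(1+t\delta+\ln N)$.
\item[(iv)] If $Z$ is a parallelepiped and the traces on $Z$ are convex, then $\sF_t(\cG|Z)\leq C(t|Z|)^\beta$.
\item[(v)] $0<\kappa_\sF<\infty$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{LemF}}
(i) Monotonicity is clear. Pulling back by $T$ multiplies the intensity by $\theta$ and divides the loss by $\theta$.

(ii) Observations outside the union have a known law and are independent of the others, so they can be discarded or simulated. Let $Z_j'=Z_j\setminus\bigcup_{i<j}Z_i$. For $\sR$, estimate $G\cap Z_j$ from the observations in $Z_j$, and use the result on $Z_j'$. For $\sI$, the observations in the sets $Z_j'$ are independent given $G$. Hence the information is at most the sum of their informations, and replacing $Z_j'$ by $Z_j$ can only increase each term.

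For the equality case, take a product prior. The information and the Bayes risk are then sums over $j$. It remains to check that the minimax risk is the supremum of the Bayes risks over finitely supported priors. Restrict to a bounded set outside which the members coincide. All the laws $\PP_G$ are then dominated by the law $\PP_*$ in which the labels are drawn from the even mixture of the laws of $\xi_1$ and $1+\xi_1$. A randomized estimator is described by the conditional probability that $x\in\hat G$ given the data. These functions form a convex weak$^*$ compact subset of $L^\infty(\PP_*\otimes dx)$, on which each risk is affine and continuous. The minimax theorem \cite{Fan} applies.

(iii) For $\sI$, the information is at most the largest Kullback--Leibler divergence from a law $\PP_G$ to the uniform mixture over the net. This is at most $\ln N+t\delta/(2\sigma^2)$.

For $\sR$, let $\hat G$ maximize $W(G')=\sum_{X_i\in G'}(2Y_i-1)$ over the net, and let $G_0$ be an element of the net within $\delta$ of $G$. The difference $W(G')-W(G_0)$ has a term $-1\pm2\xi_i$ for each design point in $(G'\triangle G)\setminus(G_0\triangle G)$. Its other terms have the form $1\pm2\xi_i$ and come from points of $G_0\triangle G$. With the exponent $1/(4\sigma^2)$, the exponential moments of these two kinds of terms are at most $e^{-1/(8\sigma^2)}$ and $e^{3/(8\sigma^2)}$. The exponential formula for Poisson processes and a union bound give
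\begin{equation}\label{dev}
\PP_G\big[|\hat G\triangle G|\geq y\big]\leq N\exp(Ct\delta-ty/C),\quad\forall y>0.
\end{equation}
Integrating over $y$ proves (iii).

(iv) By (i), we may take $Z=[0,1]^d$. For $t\leq1$, comparison with the empty set gives $\sF_t\leq Ct\leq Ct^\beta$. For $t>1$, use (iii) with $\delta=t^{-\alpha}$ and Bronshtein's bound $\ln N\leq C\delta^{-(d-1)/2}$ \cite{Bronshtein}.

(v) A convex function equal to $q$ outside $Q$ is bounded above on $Q$ by the values of $q$ at the vertices. It is bounded below by a tangent plane of $q$ at a point outside $\bar Q$. So the members of $\cD$ coincide outside a fixed box, and $\kappa_\sF<\infty$ by (ii) and (iv). The family $\cD$ has two members at a positive Nikodym distance. They give different laws, so $\sI_1(\cD)>0$. With positive probability no design point lies in their symmetric difference, so $\sR_1(\cD)>0$. \hfill$\Box$

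\subsection{Proof of Theorem \ref{ThmDet}}

We use Theorem \ref{ThmLocal}, whose proof does not depend on this subsection. The $h$-neighbourhood of a subset of $\R$ is a union of intervals of length at least $2h$. Hence
\begin{equation}\label{fav}
\Fav_A(h)\leq\Fav_A(h')\leq\frac{h'}{h}\Fav_A(h),\quad 0<h\leq h'.
\end{equation}

\begin{lemma}\label{LemBox}
Let $d\geq1$, let $A$ be a nonempty subset of a ball $B(0,\rho)\subset\R^d$, and let $0<h\leq1$. There are at most $Ch^{-d}\Fav_A(h)\ln^{d-1}(e/h)$ rectangular boxes, of volume at most $Ch$, with the following property. Every compact convex $G\subseteq B(0,\rho)$ that meets $A$ and has $|G|\leq h$ lies in one of them. Here $C$ depends only on $d$ and $\rho$.
\end{lemma}

\paragraph{Proof of Lemma \ref{LemBox}}
For $d=1$, take the intervals $[(k-2)h,(k+2)h]$ with $k\in\mathbb Z$ and $\dist(kh,A)\leq h/2$. For $d\geq2$ we use induction.

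Let $w$ be the smallest number $2^jh$, $j\geq0$, that is at least the minimal width of $G$. It takes at most $C\ln(e/h)$ values. Fix a maximal $w$-separated subset of the sphere. Then $G$ lies in a slab $\{y:|\langle u,y\rangle-kw|\leq Cw\}$, with $u$ in this subset, $k\in\mathbb Z$ and $\dist(kw,\langle u,A\rangle)\leq w$. The open $w/2$-neighbourhoods of these pairs $(u,kw)$ in $\mathbb S^{d-1}\times\R$ are disjoint, and they lie in the set measured by $\Fav_A(Cw)$. By \eqref{fav}, the number of slabs is at most $Cw^{1-d}\Fav_A(h)/h$.

The projection of $G$ on $u^\perp$ has $(d-1)$-dimensional volume at most $Ch/w$. This is clear if $j=0$. Otherwise $G-G$ contains the ball of radius $w/2$, so $G$ has a chord of length $w/2$ parallel to $u$. Steiner symmetrization then shows that $|G|$ is at least $w/(2d)$ times the volume of the projection.

Apply the induction hypothesis in $u^\perp$, with the whole ball in place of $A$; if $Ch/w>1$, use a single box instead. The projection lies in one of $C(w/h)^{d-1}\ln^{d-2}(e/h)$ boxes of volume at most $Ch/w$. Intersect the cylinders over these boxes with the slab, multiply the two counts, and sum over $w$. \hfill$\Box$

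\medskip
For a bounded set $S$, the likelihood ratio against the empty set is
$$\Lambda_S=\exp\Big(\frac1{2\sigma^2}\sum_{X_i\in S}(2Y_i-1)\Big).$$

\begin{lemma}\label{LemMix}
Let the intensity be $m$. Let $\cS$ be a finite family of bounded sets that coincide outside a set of volume at most $\varepsilon$. There is a prior $\pi$ on $\cS$ such that $\Lambda_\pi=\sum_S\pi(S)\Lambda_S$ has the following property. For each $S\in\cS$, under $\PP_S$, the variable $\ln(\Lambda_S/\Lambda_\pi)$ has variance at most $C\varepsilon m$ and mean at most $\sI_m(\cS)$. Its mean equals $\sI_m(\cS)$ if $\pi(S)>0$.
\end{lemma}

\paragraph{Proof of Lemma \ref{LemMix}}
Let $\pi$ maximize the mutual information. The statements about the mean are the optimality conditions for channel capacity \cite{Kemperman}. Adding an observation $(X,Y)$ leaves $\ln(\Lambda_S/\Lambda_\pi)$ unchanged if all members of $\cS$ agree at $X$. Otherwise it changes it by at most $|2Y-1|/(2\sigma^2)$. By the Poincar\'e inequality \cite[Theorem 18.7]{LP}, the variance is at most the integral of the expected squared change against the intensity measure. This is at most $C\varepsilon m$. \hfill$\Box$

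\medskip
We work in the Poisson model, with $t=n-n^{2/3}$ for the upper bound and $t=n+n^{2/3}$ for the lower bound. Write $L=L_n$, $h=h_n$, $g=a_d\kappa_\sI$ and $m=th$. Then $m=nh+o(1)\sim2\sigma^2L$, which is of order $\ln n$. By \eqref{fav},
$$\ln(h^{-d}\Fav_A(h))=L+O(\ln L).$$
Pulling the data back by an affine map of determinant $h$ gives the intensity $m$.

At intensity $m$, let $1\leq|S|\leq1+2/m$. Under $\PP_S$, the variable $\ln\Lambda_S$ is compound Poisson, with mean $m/(2\sigma^2)+O(1)$ and variance $(1+o(1))m(1+4\sigma^2)/(4\sigma^4)$. For all small enough $\eta>0$, the central limit theorem and the definition of $h_n$ give, uniformly in $S$,
\begin{align}
\PP_S\big[\ln\Lambda_S\leq L+(g+\eta)m^\beta+2\eta\sqrt m\big]&\leq\Phi(-x)+C\eta+o(1)&&\text{if }c>\Gamma,\label{clt1}\\
\PP_S\big[\ln\Lambda_S\leq L+(g-\eta)m^\beta-2\eta\sqrt m\big]&\geq\Phi(-x)-C\eta-o(1)&&\text{if }c<\Gamma.\label{clt2}
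\end{align}
Fix such an $\eta$, and a small $\varepsilon>0$.

\paragraph{Upper bound}
After enlarging them, write the boxes of Lemma \ref{LemBox} as $T_1D,\ldots,T_ND$. Here $D$ is a fixed cube, each $T_j$ is affine with determinant $h$, and $\ln N\leq L+O(\ln L)$.

The convex bodies of volume one in $D$ form a compact class. By Theorem \ref{ThmLocal} and \eqref{isop}, it is a union of families $\cG_1,\ldots,\cG_k$, independent of $n$, with $\sI_m(\cG_l)\leq(g+\eta)m^\beta$. We take them so small that the members of each coincide outside a set of volume at most $\varepsilon$. Let $\cS_l\subseteq\cG_l$ be a finite Nikodym $m^{-2}$-net, and let $\pi_l$ be the prior of Lemma \ref{LemMix} on $\cS_l$. We reject the null hypothesis when
$$\bar\Lambda=\frac1{Nk}\sum_{j=1}^N\sum_{l=1}^k\sum_{S\in\cS_l}\pi_l(S)\Lambda_{T_jS}\geq m .$$
Since $\E_\emptyset\bar\Lambda=1$, the error of the first kind is at most $1/m$.

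Let $G$ meet $A$, with $|G|\geq h$. The statistic is nondecreasing in each $Y_i$. Shrinking $G$ towards a point of $G\cap A$, we may therefore assume that $|G|=h$. Then $|G\triangle T_jS|\leq h/m^2$ for some $j$, $l$ and $S\in\cS_l$, so $\PP_G$ and $\PP_{T_jS}$ are within $1/m$ in total variation. After pulling the data back by $T_j$, we have $\bar\Lambda\geq\Lambda_{\pi_l}/(Nk)$. By Lemma \ref{LemMix} and Chebyshev's inequality,
$$\ln\Lambda_{\pi_l}\geq\ln\Lambda_S-(g+\eta)m^\beta-\eta\sqrt m$$
with probability at least $1-C\varepsilon/\eta^2$. For large $n$, $\ln(mNk)\leq L+\eta\sqrt m$. So by \eqref{clt1}, the error of the second kind is at most $\Phi(-x)+C\eta+C\varepsilon/\eta^2+o(1)$. Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$.

\paragraph{Lower bound}
If $A=[0,1]^d$, we use $[1/4,3/4]^d$ in its place in the construction. This changes $\Fav_A$ by a bounded factor.

We first choose the shapes. Let $B$ be the centred ball of volume one. By Theorem \ref{ThmLocal}, the family of convex bodies between $(1-\varepsilon)B$ and $B$ has $\sI_m\geq(g-o(1))m^\beta$. Split it into at most $m+1$ groups, in each of which the volume varies by at most $1/m$. By the chain rule for information, $\sI_m$ of some group is at least that of the family minus $\ln(m+1)$. Dilate this group so that the infimum of its volumes is one. This cannot decrease $\sI_m$, by Lemma \ref{LemF}(i) and thinning of the design.

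For large $n$ we thus get a finite family $\cS$ of convex bodies with $\sI_m(\cS)\geq(g-\eta)m^\beta$. Its members have volumes in $[1,1+2/m]$ and lie between $(1-\varepsilon)B$ and $(1-\varepsilon)^{-1}B$. Let $\pi$ be the prior of Lemma \ref{LemMix}, and let $M=e^{L-\eta\sqrt m}$. By that lemma and \eqref{clt2},
\begin{equation}\label{pbound}
p:=\sum_S\pi(S)\,\PP_S[\Lambda_\pi\leq M]\geq\Phi(-x)-C\eta-C\varepsilon/\eta^2-o(1).
\end{equation}

We now choose the position. Draw $(u,s)$ uniformly from the set measured by $\Fav_A(h)$, and select measurably $z\in A$ with $|\langle u,z\rangle-s|\leq h$. Let $T$ be the affine map with $T0=z$ whose linear part multiplies $u^\perp$ by $r$ and $u$ by $hr^{1-d}$. For a small constant $r>0$ and large $n$, the ellipsoid $E=T(2B)$ lies in the frame and in the slab $\{y:|\langle u,y\rangle-s|\leq Ch\}$. Each $TS$, $S\in\cS$, lies in $E$, contains $z$ and has volume at least $h$. So it belongs to the alternative. Put
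$$V_T=\sum_S\pi(S)\Lambda_{TS},\qquad\tilde V_T=V_T\mathds 1(V_T\leq M),$$
and let $V$ and $\tilde V$ be their averages over $(u,s)$. Then $\E_\emptyset\tilde V_T=p$ for every $T$. The total error of any test is at least
$$\E_\emptyset\min(1,V)\geq\E_\emptyset\min(1,\tilde V)\geq p-\big(\operatorname{Var}_\emptyset\tilde V\big)^{1/2}.$$
In view of \eqref{pbound}, it suffices to show that this variance tends to zero.

Let $(u',s',T',E')$ be an independent copy of $(u,s,T,E)$, and let $J=E\cap E'$. Inside the frame, two slabs of width $Ch$ at an angle $\vartheta$ meet in volume at most $Ch^2/|\sin\vartheta|$. Hence $|J|>h/m^2$ forces $(u',s')$ to be within $Chm^2$ of $\pm(u,s)$. This has probability at most $C(hm^2)^d/\Fav_A(h)\leq Cm^{3d}e^{-L}$. Since $\E_\emptyset[\tilde V_T\tilde V_{T'}]\leq M$, these pairs contribute $o(1)$ to $\E_\emptyset\tilde V^2$.

For the other pairs, $t|J|\leq1/m$. Let $O$ be the event that $J$ contains no design point. Given $O$, the variables $\tilde V_T$ and $\tilde V_{T'}$ are independent. Therefore
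$$\E_\emptyset[\tilde V_T\tilde V_{T'}\mathds 1_O]\leq p^2/\PP[O]\leq p^2e^{1/m}.$$
Given a design with $\nu$ points in $J$, the expectation of $V_TV_{T'}$ is at most $e^{\nu/\sigma^2}$. Therefore
$$\E_\emptyset[\tilde V_T\tilde V_{T'}\mathds 1_{O^c}]\leq\exp\big(t|J|(e^{1/\sigma^2}-1)\big)-e^{-t|J|}=O(1/m).$$
Thus $\E_\emptyset\tilde V^2\leq p^2+o(1)$, as required. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmLocal}}

Fix finitely many charts that cover $\partial K$. A chart consists of orthonormal coordinates $(x,y)\in\R^{d-1}\times\R$, an open ball $B\subset\R^{d-1}$ and a level $y_0$ such that $\bar B\times\{y_0\}$ lies in the interior of $K$. In the cylinder $B\times(-\infty,y_0]$, the set $K$ is the epigraph of a convex Lipschitz function $f$. We extend $f$ to a convex Lipschitz function on $\R^{d-1}$. A convex set $G$ close to $K$ is described in this cylinder by a convex function $g$. As $d_H(G,K)\to0$, the function $g$ tends to $f$ uniformly on $B$, and $G\triangle K$ lies in a shrinking neighbourhood of $\partial K$.

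By Alexandrov's theorem, $f$ has a second-order expansion at almost every point, with a locally integrable Hessian $H$. For $\delta\geq0$ let
$$\psi_\delta=\det(H+\delta I)^{1/(d+1)}.$$
In the chart, the affine surface area element is $\psi_0(x)\,dx$. By dominated convergence, $\psi_\delta\to\psi_0$ in $L^1(B)$ as $\delta\to0$.

Call $x_0$ a \emph{$\delta$-point} if $f$ has a second-order expansion at $x_0$, $\psi_\delta(x_0)>0$, and $x_0$ is a Lebesgue point of $\psi_\delta$. At such a point, let $\ell$ be the tangent affine function of $f$ and let $M=(H(x_0)+\delta I)^{-1/2}$. For $s>0$, introduce coordinates $(u,v)$ by
\begin{equation}\label{coord}
x=x_0+sMu,\qquad y=\ell(x)-\tfrac\delta2|x-x_0|^2+s^2v .
\end{equation}
The map $(u,v)\mapsto(x,y)$ multiplies volumes by $\theta=s^{d+1}\det M$, and
\begin{equation}\label{weight}
\theta^\beta=s^{d-1}\det M\cdot\psi_\delta(x_0).
\end{equation}
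In the new coordinates, the epigraph of a convex function $g$ is the epigraph of a convex function $g^\sharp$. Moreover, $f^\sharp\to q$ uniformly on bounded sets as $s\to0$.

We use Vitali's theorem in the following form \cite[Chapter IV]{Saks}. Suppose that to each point of a set we attach all sufficiently small dilates, about that point, of a convex body centred there. Then countably many disjoint bodies among these cover almost all of the set.

Below, $\zeta\in(0,1/2)$ is a small parameter, and the constants $C$ do not depend on it.

\paragraph{Upper bound}
Affine surface area is a finite regular measure on $\partial K$. So we can choose in each chart a compact set $E$ and an open set $U$, with $E\subset U\subseteq B$, such that the graphs over the interiors of the sets $E$ cover $\partial K$ and
$$\sum_{\text{charts}}\int_U\psi_0\leq\Omega(K)+\zeta .$$
In each chart we shall cover a set $\{x\in E,\ |y-f(x)|\leq\varepsilon'\}$, with $\varepsilon'>0$, by finitely many cells of two kinds. All these cells together then cover a neighbourhood of $\partial K$. Write $\mathcal N=\mathcal N(K,\varepsilon)$, where $\varepsilon$ is chosen after the cells.

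\subparagraph{Quadratic cells}
Choose a smooth function $b\geq0$ with compact support in $Q$, and a number $\lambda>0$, such that $q-b$ is convex and $b\geq4\lambda$ on $(1-\zeta)\bar Q$. Let $x_0\in E$ be a $\zeta$-point, and use \eqref{coord} with $\delta=\zeta$. Define the cell
$$Z=\{q(u)+2\lambda-b(u)\leq v<q(u)+2\lambda\},$$
and its core $R=x_0+s(1-\zeta)M\bar Q$. For small $s$, we have $x_0+sM\bar Q\subset U$, the cell lies in the cylinder of the chart, and $|f^\sharp-q|\leq\lambda/2$ on $Q$. In particular, $Z$ contains $\{x\in R,\ |y-f(x)|\leq\lambda s^2\}$. By \eqref{weight} and the Lebesgue point property, for small $s$ we also have
$$\theta^\beta\leq(1+C\zeta)\int_R\psi_\zeta .$$

If $\varepsilon$ is small, every $G\in\mathcal N$ satisfies $|g^\sharp-q|\leq\lambda$ on $Q$. Define
$$\bar g=\max(g^\sharp,\ q+2\lambda-b)\ \text{ on }Q,\qquad\bar g=q+2\lambda\ \text{ outside }Q .$$
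Near $\partial Q$ we have $\bar g=q+2\lambda$. So $\bar g$ is locally convex, hence convex, and the epigraph of $\bar g-2\lambda$ belongs to $\cD$. The epigraph of $\bar g$ agrees with $G$ on $Z$, and it does not depend on $G$ outside $Z$. By Lemma \ref{LemF}(i), (ii) and \eqref{cell},
\begin{equation}\label{good}
\sF_t(\mathcal N|Z)\leq\sF_{\theta t}(\cD)\leq(1+C\zeta)\,\kappa_\sF\,t^\beta\int_R\psi_\zeta .
\end{equation}
Almost every point of $E$ is a $\zeta$-point. By Vitali's theorem, we can keep finitely many of these cells, with disjoint cores, so that the compact set $E'=E\setminus\bigcup\operatorname{int}R$ has measure less than $\zeta$.

\subparagraph{Remaining cells}
Cover $E'$ by $k$ cubes of a grid of side $s\leq1$, with $s$ so small that $ks^{d-1}\leq\zeta$. For such a cube, with centre $x_j$, let $\ell_j$ be a supporting affine function of $f$ at $x_j$. Put $s'=(d-1)s$. The cube lies in the convex hull of the points $x_j\pm s'e_i$, where $(e_i)$ is the canonical basis. Hence, on the cube,
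$$0\leq f-\ell_j\leq\omega_j:=\sum_{i=1}^{d-1}\big(f(x_j+s'e_i)+f(x_j-s'e_i)-2f(x_j)\big).$$
These second differences are nonnegative. Along a grid line of direction $e_i$, those in that direction form $d-1$ telescoping sums, whose total is at most $Cs$ because $f$ is Lipschitz. There are at most $Cs^{2-d}$ relevant lines, so $\sum_j\omega_j\leq Cs^{3-d}$.

Let $Z_j$ be the parallelepiped over the cube given by $-s^2\leq y-\ell_j(x)\leq\omega_j+s^2$. Then $\sum_j|Z_j|\leq Cs^2$. By Lemma \ref{LemF}(iv), H\"older's inequality and the identity $2\beta=(d-1)\alpha$,
\begin{equation}\label{bad}
\sum_j\sF_t(\mathcal N|Z_j)\leq Ct^\beta k^\alpha s^{2\beta}\leq C\zeta^\alpha t^\beta .
\end{equation}

For small $\varepsilon$, the members of $\mathcal N$ coincide outside the union of all the cells. Lemma \ref{LemF}(ii), \eqref{good} and \eqref{bad} give, for all $t>0$,
$$t^{-\beta}\sF_t(\mathcal N)\leq(1+C\zeta)\kappa_\sF\Big(\Omega(K)+\zeta+\sum_{\text{charts}}\int_B(\psi_\zeta-\psi_0)\Big)+C\zeta^\alpha .$$
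The right side tends to $\kappa_\sF\Omega(K)$ as $\zeta\to0$. This proves part 1.

\paragraph{Lower bound}
The set $P\cap\partial K$ lies in finitely many hyperplanes, so the curvature vanishes almost everywhere on it. Hence we can choose in each chart a compact set $E\subset B$ of $0$-points, such that the graphs over these sets are disjoint from each other and from $P$, and $\sum_{\text{charts}}\int_E\psi_0\geq\Omega(K)-\zeta$.

For $x_0\in E$, use \eqref{coord} with $\delta=0$. Let $R=x_0+sMB_1$, where $B_1$ is the closed unit ball of $\R^{d-1}$. Take $s$ so small that
$$s^2\leq\varepsilon,\qquad|f^\sharp-q|\leq\zeta^2/8\ \text{ on }B_1,\qquad|R|\,\psi_0(x_0)\geq(1-\zeta)\int_R\psi_0 .$$
We also require the region $\{x\in R,\ f\leq y\leq f+s^2\}$ to lie inside the cylinder of the chart, to avoid $P$, and to avoid all such regions of the other charts. This holds once the regions are small enough. By Vitali's theorem, we can keep finitely many ellipsoids $R$, disjoint within each chart, with
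\begin{equation}\label{total}
\sum_R|R|\,\psi_0(x_0)\geq(1-\zeta)(\Omega(K)-2\zeta).
\end{equation}

Over each $R$, consider $p=(1-\zeta)(q+\zeta/2)$. Then $p<f^\sharp$ near $\partial B_1$, and $p\geq f^\sharp+\zeta^2/8$ on $(1-\zeta)B_1$. Replacing $f^\sharp$ by $\max(f^\sharp,p)$ on $B_1$ gives a convex function, which is exactly quadratic on $(1-\zeta)B_1$.

Fix $t_0>0$, and define $a$ by $(1-\zeta)a^{d+1}\theta t=t_0$, so that $a\to0$ as $t\to\infty$. In the interior of $(1-\zeta)B_1$, place disjoint closed cubes $u_j+a\bar Q$ that fill a proportion $1-o(1)$ of it. By \eqref{weight}, their number is
$$(1+o(1))(1-\zeta)^{d-1+\beta}(t/t_0)^\beta\,|R|\,\psi_0(x_0).$$
On each cube, replace $p$ by
$$p(u)+(1-\zeta)a^2\,(g_j-q)\big((u-u_j)/a\big),$$
where $g_j$ is any function whose epigraph is in $\cD$. The result is locally convex, hence convex. The functions $g_j-q$ are uniformly bounded, so for large $t$ the result lies between $f^\sharp$ and $f^\sharp+1$.

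Let $G$ be obtained from $K$ by removing, over every $R$, the points below the new graph. Then $P\subseteq G\subseteq K$ and $d_H(G,K)\leq\varepsilon$. The set $G$ is convex. Indeed, a segment with endpoints in $G$ lies in $K$. Its part in $R\times(-\infty,y_0]$ has endpoints on or above the new graph, so this part avoids the points removed there.

The $g_j$ are chosen independently of each other, and they act on disjoint regions. Each of them gives an affine copy of $\cD$, with volume factor $(1-\zeta)a^{d+1}\theta=t_0/t$. By Lemma \ref{LemF}(i), (ii), $\sF_t$ of the resulting family equals $\sF_{t_0}(\cD)$ times the total number of cubes. By \eqref{total}, the lower limit in part 2 is at least
$$(1-\zeta)^{d+\beta}(\Omega(K)-2\zeta)\,t_0^{-\beta}\sF_{t_0}(\cD).$$
Let $\zeta\to0$ and take the supremum over $t_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmEst}}

\paragraph{Upper bound}
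Fix an integer $j\geq1$. We claim that every $K\in\cC$ has a radius $\varepsilon_K\in(0,1/j]$ such that, for large $t$,
\begin{equation}\label{nik}
\sR_t\big(\{G\in\cC:|G\triangle K|\leq\varepsilon_K\}\big)\leq(\kappa_\sR\Omega(K)+1/j)\,t^\beta .
\end{equation}
If $|K|>0$, this follows from Theorem \ref{ThmLocal}. Let $|K|=0$. By Lemma \ref{LemBox}, each $G\in\cC$ with $|G|\leq\varepsilon$ lies in one of finitely many boxes of volume at most $C\varepsilon$. By Bronshtein's bound in each box, these sets have a $\delta$-net with $\ln N\leq C_\varepsilon+C(\varepsilon/\delta)^{(d-1)/2}$. Lemma \ref{LemF}(iii), with $\delta=\varepsilon^\beta t^{-\alpha}$, bounds $\sR_t$ by $C(\varepsilon t)^\beta+C_\varepsilon$. This proves the claim.

Cover $\cC$ by finitely many Nikodym balls, with centres $K_l$ and radii $\varepsilon_{K_l}/2$. Extract from the data two independent Poisson samples, of intensities $n^{2/3}$ and $n-2n^{2/3}$. Apply \eqref{dev} to the first, with a fixed and sufficiently fine net of $\cC$. It gives $\tilde G\in\cC$ with $|\tilde G\triangle G|\leq\min_l\varepsilon_{K_l}/2$, except with probability $o(1/n)$, uniformly in $G$.

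Choose a ball of the cover that contains $\tilde G$. Outside the exceptional event, its centre satisfies $|G\triangle K_l|\leq\varepsilon_{K_l}$. Apply to the second sample a nearly minimax estimator for the class in \eqref{nik}, with $K=K_l$, and intersect the result with the frame. For $n\geq n_j$ and all $G\in\cC$, the risk times $n^\alpha$ is then at most
$$\kappa_\sR\sup\{\Omega(K):K\in\cC,\ |K\triangle G|\leq1/j\}+2/j .$$
Letting $j$ tend to infinity slowly enough with $n$ proves part 1.

The class $\cC(P,\mu)$ is compact and $\Omega$ is upper semicontinuous. So the maximum $\Omega^*(P,\mu)$ is attained, and part 1 gives
$$\limsup_n n^\alpha\mathcal R_n(\hat G_n;\cC(P,\mu))\leq\kappa_\sR\Omega^*(P,\mu).$$

\paragraph{Lower bound}
Part 2 follows from Theorem \ref{ThmLocal}, with $t=n+n^{2/3}$. For part 3, let $K$ attain $\Omega^*(P,\mu)$, and let $K_s=(1-s)K+s[0,1]^d$ for $0<s<1$. Then $K\subseteq K_s\subseteq[0,1]^d$, and $|K_s|>\mu$ by the Brunn--Minkowski inequality. The support function of the cube has zero Hessian almost everywhere, so \eqref{isop} gives $\Omega(K_s)=(1-s)^{d\beta}\Omega(K)$. For small $\varepsilon$, the family in part 2 of Theorem \ref{ThmLocal}, built on $K_s$, is contained in $\cC(P,\mu)$. Hence
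$$\liminf_n n^\alpha\mathcal R_n(\cC(P,\mu))\geq\kappa_\sR(1-s)^{d\beta}\,\Omega^*(P,\mu).$$
Let $s\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmPlane}}

In the plane, $\Omega(K)=\int r_K^{2/3}d\vartheta$. Here $\vartheta$ is the angle of the outer normal, and $r_K\,d\vartheta$ is the absolutely continuous part of the length measure of $K$. For any positive weight $W$, H\"older's inequality gives
\begin{equation}\label{holder}
\int r_K^{2/3}\leq\Big(\int r_KW\Big)^{2/3}\Big(\int W^{-2}\Big)^{1/3},
\end{equation}
with equality when $r_K$ is proportional to $W^{-3}$.

\paragraph{Parts 1 and 3}
Cut $\partial K$ into four arcs, at a leftmost, a lowest, a rightmost and a highest point. On an arc with horizontal extent $a$ and vertical extent $b$, use \eqref{holder} on the corresponding quadrant, with $W=|\sin\vartheta|/a+|\cos\vartheta|/b$. The two integrals on the right are at most $2$ and equal to $ab$, respectively. This gives Blaschke's classical bound $(4ab)^{1/3}$ for the contribution of the arc, which also holds when $ab=0$. Equality holds for the parabolic arc with horizontal and vertical end tangents.

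The eight extents add up to at most $4$, and $(4ab)^{1/3}\leq(a+b)^{2/3}$. By concavity $\Omega(K)\leq4$, with equality for $K_0$. This proves part 1.

If $0\in K$, the origin is both leftmost and lowest. Let $a$ be the ordinate of the rightmost point and $b$ the abscissa of the highest point. Then
$$\Omega(K)\leq4^{1/3}\big(a^{1/3}+b^{1/3}+((1-a)(1-b))^{1/3}\big).$$
The right side is concave and symmetric in $(a,b)$. It is largest when $a=b$ and $a^2=1-a$, that is, $a=1/\varphi$. Its value there is $(4\varphi^5)^{1/3}$, and three parabolic arcs attain it. If $K$ contains the lower side of the square, the bound is $(4b)^{1/3}+(4(1-b))^{1/3}\leq2^{4/3}$, and two parabolic arcs attain it.

\paragraph{Part 2}
For $\tau>0$, consider the hyperbolic arc
$$x+y=\frac{\cosh\tau\cosh s-1}{2\sinh^2\tau},\qquad x-y=\frac{\sinh s}{2\sinh\tau},\qquad|s|\leq\tau .$$
It is tangent to the axes at $(1/2,0)$ and $(0,1/2)$. Let $K^*$ be bounded by its four images under the rotations of the square. The arc is the image of $(\cosh s,\sinh s)$ under an affine map that multiplies areas by $\Delta=\cosh\tau/(8\sinh^3\tau)$. Therefore
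$$|K^*|=\tfrac12+4\Delta(\sinh\tau\cosh\tau-\tau),\qquad\Omega(K^*)=8\tau\Delta^{1/3}.$$
These are the expressions in the theorem. The area tends to $5/6$ as $\tau\to0$ and to $1$ as $\tau\to\infty$, so we can choose $\tau$ with $|K^*|=\mu$. Lazarevi\'c's inequality $\cosh\tau<(\sinh\tau/\tau)^3$ gives $\Omega(K^*)<4$.

It remains to show that $K^*$ is optimal. Let $S$ be the square whose vertices are the centres of the four hyperbolas, and let $W=h_S-h_{K^*}$. Then $W$ is the distance from a tangent of $K^*$ to the centre of the corresponding hyperbola. So $W>0$ and $r_{K^*}=\Delta^2W^{-3}$.

Let $K\in\cC(\emptyset,\mu)$, and let $V$ denote mixed area. The sides of $S$ are parallel to the axes and $K^*$ touches all four sides of the frame, so $V(K,S)\leq V(K^*,S)$. By Minkowski's inequality, $V(K,K^*)\geq(|K||K^*|)^{1/2}\geq|K^*|$. Hence
$$\int r_KW\leq2V(K,S)-2V(K,K^*)\leq2V(K^*,S)-2|K^*|=\int r_{K^*}W .$$
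By \eqref{holder} and its equality case, $\Omega(K)\leq\Omega(K^*)$. \hfill$\blacksquare$

\end{document}
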